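# A SHORT PROOF OF SPARSE RECOVERY FROM CORRUPTED MEASUREMENTS BY ℓ_p MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Filipović proved that a sparse signal and a sparse vector of measurement errors together form the unique solution of a weighted $\ell_p$ minimization problem, $0<p\le 1$, provided that a generalized restricted isometry condition holds and the weight lies in a prescribed interval. We give a short, self-contained proof of the full theorem. It uses no sorting, thresholding, block partition or convex decomposition. These are replaced by one induction step: move a fixed number of arbitrary nonzero entries toward zero by the same amount, until one of them vanishes. The proof also gives a weaker sufficient condition and, under that condition, an error bound for bounded noise.

***Index Terms*** — Compressed sensing with corruptions, Nonconvex minimization, Restricted isometry, Null space property

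## 1. INTRODUCTION

In compressed sensing, a sparse vector $x\in\mathbb R^n$ is to be found from a small number of linear measurements $Ax$. When some measurements may be grossly wrong, the data are modelled as

$$y=Ax+\Omega f=\Phi\begin{bmatrix}x\\ f\end{bmatrix},\qquad \Phi=[A\ \ \Omega],$$

where $\Omega$ has orthonormal columns and $f\in\mathbb R^m$ is a second unknown sparse vector. Write $\|u\|_p^p=\sum_j|u_j|^p$. For $0<p\le1$ and $\lambda>0$, Filipović [1] studied the problem

$$\min_{\hat x,\hat f}\ \|\hat x\|_p^p+\lambda\|\hat f\|_p^p\quad\text{subject to}\quad \Phi\begin{bmatrix}\hat x\\ \hat f\end{bmatrix}=y. \tag{1}$$

The main theorem of [1], restated below as Theorem 1, gives conditions on $\lambda$ and on the restricted isometry constants of $\Phi$ under which $(x,f)$ is the only solution.

The difficulty is that the restricted isometry property (RIP) concerns sparse vectors, while the difference of two feasible points need not be sparse. The usual remedy is to cut this difference into pieces according to the sizes of its entries. We instead write down an inequality that is immediate for sparse vectors. We then show that any other vector can be made sparser without changing the left side or increasing the right side.

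### 1.1. Previous work

Candès, Romberg and Tao [2] sorted the error outside the true support, divided it into consecutive blocks, and bounded each block by its predecessor. Chartrand [3] carried this argument over to $p<1$, and Saab, Chartrand and Yılmaz [4] added noise.

For corrupted measurements and $p=1$, Li [5] introduced the generalized RIP and applied the block argument to the signal and the corruption separately. Adcock, Bao, Jakeman and Narayan [6] improved his condition. The ratio $K/L$ used below is an $\ell_p$ analogue of a parameter in their theorem. The proof in [1] also uses two sorted partitions, whose blocks are paired and then estimated by further norm comparisons.

A second method, due to Cai and Zhang [7] and to Xu and Xu [8], writes a vector with controlled $\ell_1$ and $\ell_\infty$ norms as a convex combination of sparse vectors. It has an $\ell_p$ version [9] and can give sharp RIP thresholds, which are not our aim. The decomposition in [7] is proved by induction on the support size, and this is the closest precedent for our induction. Each step there sorts the entries, selects a cut index, and branches into several vectors with computed weights. Recent work still relies on both methods: see [10] for blocks and [11] for convex decomposition.

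Our inequality (7) is a weighted form of the robust null space property, and its use to deduce recovery is standard [12, Ch. 4]. Related $\ell_1$ inequalities have been proved by Maurey's random sampling method [13]. Our induction step was suggested by the known sparsity of minimizers of LASSO-type functionals under the RIP [14], since the right side of (7) has that form. We are not aware of an earlier proof by this step. None of the cited results is needed below.

### 1.2. Organization of the paper

Section 2 contains the theorem and its proof, followed by a comparison with earlier arguments and an extension. Section 3 gives two small examples, and Section 4 concludes.

## 2. RESTRICTED ISOMETRY PROPERTY

Throughout, $\Phi$ may be any real matrix with $n+m$ columns. The coordinates form two groups, $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,n+m\}$. The vector $h_S$ agrees with $h$ on $S$ and is zero elsewhere.

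**Definition 1** ([5])**.** The constant $\delta_{s_1,s_2}$ is the least $\delta\ge0$ for which

$$(1-\delta)\|h\|_2^2\le\|\Phi h\|_2^2\le(1+\delta)\|h\|_2^2$$

whenever $h$ has at most $s_1$ nonzero entries in $I_1$ and at most $s_2$ in $I_2$.

The objective in (1) is $N^p$, where

$$N(h)=\Big(\sum_j w_j|h_j|^p\Big)^{1/p},\qquad w_j=1\ \text{ on } I_1,\quad w_j=\lambda\ \text{ on } I_2 .$$

Since $p\le 1$, the function $N^p$ is subadditive, and $N$ obeys the classical reverse triangle inequality

$$N(u)+N(v)\le N(u+v)\qquad\text{if } u_jv_j\ge0 \text{ for all } j. \tag{2}$$

Indeed, for $u,v\ne0$, the vector $(u+v)/(N(u)+N(v))$ is a convex combination of $u/N(u)$ and $v/N(v)$. The function $N^p$ is concave on each closed orthant, so its value at that vector is at least $1$.

**Theorem 1** ([1, Theorem 1])**.** *Let $0<p\le1$ and $y=\Phi\begin{bmatrix}x\\ f\end{bmatrix}$, where $x$ and $f$ have $K_1\ge1$ and $K_2\ge1$ nonzero entries. Take $a_1,a_2\ge1$ for which $L_i=a_iK_i$ are integers, and put $a=\min(a_1,a_2)$. Suppose that, for some $c\ge1$,*

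$$b=\frac{a^{1/p-1/2}}{2^{1/p}c^2}>1,\qquad c^{-p}\Big(\frac{L_1}{L_2}\Big)^{1-p/2}\le\lambda\le c^{p}\Big(\frac{L_1}{L_2}\Big)^{1-p/2}, \tag{3}$$

*and*

$$\delta_{L_1,L_2}+b^2\,\delta_{K_1+L_1,K_2+L_2}<b^2-1. \tag{4}$$

*Then $(x,f)$ is the unique minimizer of (1).*

The assumption $K_1,K_2\ge1$ is implicit in [1], where it is needed for the interval for $\lambda>0$ to make sense.

*Proof.* Let $z=(x,f)$, let $S$ be its support, and set

$$\alpha=\sqrt{1-\delta_{K_1+L_1,K_2+L_2}},\qquad \beta=\sqrt{1+\delta_{L_1,L_2}}.$$

By (4), $\alpha$ is real and positive, and $\beta<b\alpha$. Put $\theta=\frac1p-\frac12$ and $\rho=\lambda^{2/(2-p)}$, so that $\rho^\theta=\lambda^{1/p}$, and let

$$K=K_1+\rho K_2,\qquad L=\min(L_1,\rho L_2). \tag{5}$$

The condition on $\lambda$ says that $c^{-1}\le(\rho L_2/L_1)^\theta\le c$. Since $K\le\frac2a\max(L_1,\rho L_2)$, it gives

$$(K/L)^\theta\le c\,(2/a)^\theta=\frac1{\sqrt2\,c\,b}\le\frac1b. \tag{6}$$

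*Step 1: for every $h\in\mathbb R^{n+m}$,*

$$\alpha\|h_S\|_2\le\|\Phi h\|_2+\beta L^{-\theta}N(h_{S^c}). \tag{7}$$

We use induction on the number of nonzero entries of $h$. If $h$ has at most $L_i$ nonzero entries in $I_i\setminus S$ for both $i$, then $\alpha\|h\|_2\le\|\Phi h\|_2$ by Definition 1, and (7) follows.

Otherwise, for some $i$ we can choose $L_i$ positions in $I_i\setminus S$ at which $h$ is nonzero. Any choice will do. Let $t$ be the least value of $|h_j|$ at these positions. Set $v_j=t\,\mathrm{sign}(h_j)$ there, and $v_j=0$ elsewhere. The ratio $N(v)/\|v\|_2$ equals $L_1^\theta$ if $i=1$ and $(\rho L_2)^\theta$ if $i=2$, so

$$\|\Phi v\|_2\le\beta\|v\|_2\le\beta L^{-\theta}N(v). \tag{8}$$

The vector $h-v$ agrees with $h$ on $S$ and has fewer nonzero entries. The induction hypothesis, (8) and (2) give, in that order,

$$
\begin{aligned}
\alpha\|h_S\|_2&\le\|\Phi(h-v)\|_2+\beta L^{-\theta}N(h_{S^c}-v)\\
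&\le\|\Phi h\|_2+\beta L^{-\theta}\big(N(v)+N(h_{S^c}-v)\big)\\
&\le\|\Phi h\|_2+\beta L^{-\theta}N(h_{S^c}).
\end{aligned}
$$

Here (2) applies because $v_j(h_j-v_j)\ge0$ by the choice of $t$. This proves (7).

*Step 2: uniqueness.* Suppose that $\Phi h=0$ and $N(z+h)\le N(z)$. We must show that $h=0$. By subadditivity,

$$N(z)^p\ge N(z+h_S)^p+N(h_{S^c})^p\ge N(z)^p-N(h_S)^p+N(h_{S^c})^p .$$

Together with Hölder's inequality for the exponents $\frac2{2-p}$ and $\frac2p$, this yields

$$N(h_{S^c})\le N(h_S)\le\Big(\sum_{j\in S}w_j^{2/(2-p)}\Big)^{\theta}\|h_S\|_2=K^\theta\|h_S\|_2. \tag{9}$$

Now (7), (9) and (6) give $\alpha\|h_S\|_2\le(\beta/b)\|h_S\|_2$. Since $\beta<b\alpha$, we get $h_S=0$, and then $h_{S^c}=0$ by (9). $\square$

Step 2 is the usual closing argument, and the simplification lies in Step 1. A block proof needs an upper bound for the $\ell_2$ norm of a block that gains a power of the block length over the $\ell_p$ norm. For a general block, Hölder's inequality points the wrong way. That is why such a proof, however it is arranged, sorts the entries, sets the first block aside, and compares every later block with the one before it.

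For the vector $v$, whose nonzero entries have equal size, Hölder's inequality is an equality. All three operations therefore disappear. The two groups also need no pairing, because each step touches only one of them. No new tool is required in exchange: subadditivity, (2) and Hölder's inequality are all used in [1] as well.

The parameters $a$, $b$ and $c$ served only to show that $\beta(K/L)^\theta<\alpha$. Assuming this directly gives the following extension, in which we also allow noise.

**Theorem 2.** *Let $0<p\le1$ and $\lambda>0$. Let $z=(x,f)$, where $x$ and $f$ have $K_1\ge1$ and $K_2\ge1$ nonzero entries. For positive integers $L_1,L_2$, define $K,L$ by (5) and put $B=(L/K)^{1/p-1/2}$. Suppose that*

$$\delta_{L_1,L_2}+B^2\,\delta_{K_1+L_1,K_2+L_2}<B^2-1. \tag{10}$$

*If $\|\Phi z-y\|_2\le\epsilon$, then every minimizer $\hat z$ of $N$ subject to $\|\Phi\hat z-y\|_2\le\epsilon$ satisfies*

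$$\|\hat z-z\|_2\le\frac{2(B+1)}{B\alpha-\beta}\,\epsilon,$$

*with $\alpha,\beta$ as above. In particular, recovery is exact when $\epsilon=0$.*

*Proof.* Condition (10) gives $\alpha>0$ and $\beta<B\alpha$, and Step 1 applies unchanged. The same induction also proves

$$\alpha\|h\|_2\le\|\Phi h\|_2+(\alpha+\beta)L^{-\theta}N(h_{S^c}). \tag{11}$$

The sparse case is identical, and the induction step now begins with $\alpha\|h\|_2\le\alpha\|h-v\|_2+\alpha L^{-\theta}N(v)$.

Take $h=\hat z-z$. Then $\|\Phi h\|_2\le2\epsilon$, and (9) holds because $N(\hat z)\le N(z)$. From (7) and (9),

$$L^{-\theta}N(h_{S^c})\le\frac{\|h_S\|_2}{B}\le\frac{2\epsilon}{B\alpha-\beta}.$$

Substituting this into (11) gives the bound. $\square$

Under (3), inequality (6) shows that $B\ge\sqrt2\,c\,b$, so (4) implies (10). This gain comes from treating $N$ as a single quantity and does not depend on the induction. The possibility of a noisy version was noted without proof in [1].

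## 3. EXAMPLES

We first illustrate Step 1 with $p=1/2$ and $L_1=2$. Suppose that the nonzero entries of $h$ outside $S$ are $(3,-1,4,2)$, all in $I_1$. One possible reduction is

$$(3,-1,4,2)\ \longrightarrow\ (2,0,4,2)\ \longrightarrow\ (0,0,2,2).$$

The subtracted vectors $(1,-1,0,0)$ and $(2,0,2,0)$ have overlapping supports and were chosen without regard to size. They have $N(v)=4$ and $N(v)=8$. Meanwhile $N(h_{S^c})$ falls from about $37.8$ to about $23.3$ and then to $8$, so each decrease covers the cost in (8).

To compare the two conditions, take $p=1/2$, $a_1=a_2=3$, $c=1$ and $\lambda=(K_1/K_2)^{3/4}$. Then $b^2=27/16$ and $B^2=27/8$. Since $\delta_{3K_1,3K_2}\le\delta_{4K_1,4K_2}$, Theorem 1 guarantees recovery when $\delta_{4K_1,4K_2}<11/43\approx0.256$. Theorem 2 does so when $\delta_{4K_1,4K_2}<19/35\approx0.543$.

## 4. CONCLUSIONS

The recovery theorem of [1] follows, for its whole range of parameters, from an induction that subtracts one sparse vector with entries of equal size at each step. The RIP bounds the cost of the subtraction, and the reverse triangle inequality shows that the weighted $\ell_p$ term decreases enough to pay for it. The same argument gives the weaker condition (10) and stability under bounded noise. As in [1], the results concern global minimizers. We do not claim that (10) is optimal.
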